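# On the Linear Decay Rate and Stability Radius of Augmented Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best linear rate at which weakly contracting dynamics approach a bounded set. In every norm, this rate equals the supremum of the input amplitudes under which the state stays uniformly bounded. We compute it for augmented primal-dual dynamics whose data vary arbitrarily within a compact family of continuously differentiable convex programs. It is the size of the smallest perturbation that makes one program unbounded or one average of the constraints infeasible. For conic programs, the radius of ultimate boundedness under time-varying perturbations of all the data is therefore exactly Renegar's distance to ill-posedness. If the data stay in a convex set of normalized instances at distance at least $\kappa$ from ill-posedness, the ultimate bound is $O(\kappa^{-7})$. If they also move at speed at most $\varepsilon$, the asymptotic KKT residual is $O(\varepsilon^{1/3})$. Both bounds are independent of the dimension, and linear programs attain both exponents.

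## I. Introduction

*Problem description and motivation:* Continuous-time solvers are often run on data that are noisy or change with time. When the solver is strongly contracting, the contraction rate controls convergence, noise rejection and tracking. The usual solvers for linear programs (LPs) are only weakly contracting, and that rate is zero.

Centorrino, Davydov, Gokhale, Russo and Bullo [1] showed that globally weakly and locally strongly contracting (GW-LS-C) systems obey a bound that is linear at first and exponential afterwards. Their linear rate is a lower estimate built from local information at the solution. Their input-to-state stability (ISS) theorem needs the local and global norms to agree, which is not the case in their LP application. They also note that their hypothesis for LPs cannot be checked without the solution. We ask which number replaces the contraction rate for such solvers, and whether it can be read from the optimization problem itself.

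*Literature review:* We study the gradient descent-ascent flow of the augmented Lagrangian [2], [3]. For strongly convex costs, often with a rank condition on the constraints, saddle-point dynamics are known to be exponentially stable [3], to be ISS [4], and to track moving optima [5]. Richert and Cortés [6] gave integral-ISS dynamics for LPs and proved that no LP solver is ISS under unrestricted disturbances of the data. The relevant property is thus ISS below an amplitude threshold, as in [7]. For fixed data, the two-stage behavior and the complexity of a related discrete method are studied in [8], [9]. The distance to ill-posedness is due to Renegar [10], [11].

In online optimization, constraint violations and multipliers are controlled on a compact decision set by assuming a point that is feasible at all times [12], strictly feasible at all times [13], or strictly feasible in expectation [14]. Feasibility of each average of the constraints is Blackwell's approachability condition [15], used for constrained learning in [16].

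*Contributions:*

1. For weakly contracting dynamics in any norm, the optimal linear decay rate equals the input margin (Theorem 2). This gives ISS with the optimal threshold for GW-LS-C systems with different norms, a case left open in [1].
2. Our main result is an exact formula for this number for augmented primal-dual dynamics under arbitrary measurable switching within a compact family of $C^1$ convex programs (Theorem 6). It requires no strong convexity, uniqueness, rank condition, common feasible point or bound on the speed of variation.
3. On a compact convex set of conic programs, the time-varying dynamics are uniformly ultimately bounded if and only if every frozen program is well posed (Theorem 7). We find the sharp exponents of the ultimate bound and of the tracking residual (Theorems 8 and 9).
4. We show that the conjecture in [1] on Hurwitz Jacobians is false as stated, and true once the dual solution is also required to be unique (Proposition 10).

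Several tools are borrowed. The radial comparison (2) is from [1]. Steering by a normalized feedback is classical for accretive equations [17]. Drift estimates over time windows appear in [13], [14], and the minimax step in Lemma 4 is Blackwell's. What is new in the main proof is to recenter the Lyapunov function on each window according to the current multiplier, and to absorb the resulting error in the damping supplied by the augmentation.

## II. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $[a]_+=\max\{a,0\}$. A supremum over an empty set of nonnegative numbers is $0$, and $\inf\emptyset=\infty$. Throughout, $K\subseteq\mathbb R^m$ is a closed convex cone, $K^*$ is its dual, and $\Pi$ is the Euclidean projection onto $K^*$. Recall that
$$\operatorname{dist}(y,-K)=\max\{\nu^\top y:\nu\in K^*,\ |\nu|\le1\}.$$

We use Sion's minimax theorem [18]: if a function on a product of convex sets is convex in one argument, concave in the other and continuous in each, and one of the sets is compact, then its inf-sup equals its sup-inf.

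### A. Weakly Contracting Families

Fix any norm $\|\cdot\|$ on a finite-dimensional space. A *weakly contracting family* is a set $\mathcal F$ of vector fields $F(t,z)$ with the following properties.

- Each $F$ is measurable in $t$, continuous in $z$ and bounded on bounded sets.
- The family is closed under the shifts $F\mapsto F(t_0+\cdot,\cdot)$, $t_0\ge0$.
- The number $M:=\sup_{F,t}\|F(t,0)\|$ is finite.
- For all $F,t,z,z'$, the one-sided derivative of the norm at $z-z'$ in the direction $F(t,z)-F(t,z')$ is nonpositive.

For locally Lipschitz fields, the last property says that the log-norm of the Jacobian is nonpositive almost everywhere. Solutions of $\dot z=F(t,z)$ and $\dot y=F(t,y)+u(t)$ exist for all $t\ge0$, are unique, and satisfy
$$\|y(t)-z(t)\|\le\|y(0)-z(0)\|+\int_0^t\|u\|,\qquad \frac{d}{dt}\|z\|\le M.\tag{1}$$

We will use two consequences. First, suppose a flow map $\phi$ sends the sphere of radius $R$ into the ball of radius $B$. Comparing $z$ with $Rz/\|z\|$ gives
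$$\|\phi(z)\|\le\|z\|-R+B\qquad\text{for }\|z\|\ge R.\tag{2}$$
Second, suppose $\|z(t+T)\|\le\max\{\|z(t)\|-\alpha T,B\}$ for all $t$. Iterating, and using (1) between sampling times, gives
$$\|z(t)\|\le[\|z(0)\|-\alpha t]_++B+(M+\alpha)T.\tag{3}$$

### B. Augmented Primal-Dual Dynamics

Consider the programs
$$\min_{x\in\mathbb R^n}f_\theta(x)\quad\text{s.t.}\quad g_\theta(x)\in-K,\qquad\theta\in\Theta.$$

**Assumption 1.** The set $\Theta$ is a compact metric space. The functions $f_\theta$ and $\nu^\top g_\theta$, for $\nu\in K^*$, are convex. The maps $f_\theta(x)$ and $g_\theta(x)$ and their $x$-derivatives are jointly continuous in $(\theta,x)$.

Fix $\gamma>0$ and let $z=(x,\lambda)$. The *augmented primal-dual dynamics* $\dot z=F_\theta(z)$ are
$$\dot x=-\nabla f_\theta(x)-Dg_\theta(x)^\top\mu,\qquad\dot\lambda=\gamma(\mu-\lambda),\qquad\mu:=\Pi\bigl(\lambda+g_\theta(x)/\gamma\bigr).\tag{4}$$
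For $f=c^\top x$, $g=Ax-b$ and $K=\mathbb R^m_{\ge0}$, these are the LP dynamics of [1]. We set $h_\theta(x):=\operatorname{dist}(g_\theta(x),-K)$, which is convex in $x$.

**Lemma 1 (Dissipation inequalities).** Fix $\theta$, and write $F_\theta(z)=(\dot x,\dot\lambda)$ and $F_\theta(z')=(\dot x',\dot\lambda')$. Then:

(i) $g_\theta(x)=\dot\lambda-s$ for some $s\in K$ with $\mu^\top s=0$. In particular, $h_\theta(x)\le|\dot\lambda|$.

(ii) $(z-z')^\top(F_\theta(z)-F_\theta(z'))\le-|\dot\lambda-\dot\lambda'|^2/\gamma$.

(iii) For every $p\in\mathbb R^n$,
$$(x-p)^\top\dot x+\lambda^\top\dot\lambda\le f_\theta(p)-f_\theta(x)+\mu^\top g_\theta(p)-|\dot\lambda|^2/\gamma.$$

*Proof:* Item (i) is Moreau's decomposition of $\lambda+g_\theta(x)/\gamma$. Convexity of $f_\theta+\mu^\top g_\theta$ gives
$$(x-p)^\top\dot x\le f_\theta(p)-f_\theta(x)+\mu^\top(g_\theta(p)-g_\theta(x)).\tag{5}$$
Since $\mu^\top g_\theta(x)=\mu^\top\dot\lambda$ and $\mu-\lambda=\dot\lambda/\gamma$, item (iii) follows.

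Now take $p=x'$ in (5) and add the inequality with the two points exchanged. By (i),
$$(x-x')^\top(\dot x-\dot x')\le-(\mu-\mu')^\top(\dot\lambda-\dot\lambda')-\mu^\top s'-\mu'^\top s.$$
The last two terms are nonpositive. Adding $(\lambda-\lambda')^\top(\dot\lambda-\dot\lambda')$ gives (ii). ∎

By (ii), the fields $F_{\theta(t)}$, over all measurable signals $\theta(\cdot)$, form a weakly contracting family $\mathcal F_\Theta$ in the Euclidean norm.

## III. Linear Decay and Tolerance to External Inputs

In this section the norm is arbitrary.

**Definition 1 (Linear decay rate and input margin).** The *linear decay rate* $c_{\rm lin}(\mathcal F)$ is the supremum of the $\alpha>0$ for which there is $C>0$ such that all unforced solutions satisfy
$$\|z(t)\|\le[\|z(0)\|-\alpha t]_++C\qquad\text{for all }t\ge0.\tag{6}$$
Let $\Gamma(\varepsilon)$ be the supremum of $\|y(t)\|$ over all $t\ge 0$, all $F\in\mathcal F$, and all solutions of $\dot y=F(t,y)+u$ with $y(0)=0$ and $\|u(t)\|\le\varepsilon$. The *input margin* is
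$$\bar u(\mathcal F):=\sup\{\varepsilon>0:\Gamma(\varepsilon)<\infty\}.$$

The linear-exponential bounds in [1] imply (6), so the rates given there are lower bounds on $c_{\rm lin}$. The number $c_{\rm lin}$ describes the approach to a bounded set. It does not describe the motion inside that set, which near-degeneracy can slow down [8].

We call $\mathcal F$ *uniformly ultimately bounded* if there is $B$ with the following property: for each $R$ there is $T$ such that all unforced solutions with $\|z(0)\|\le R$ satisfy $\|z(t)\|\le B$ for $t\ge T$.

**Theorem 2 (The decay rate is the input margin).** Let $\mathcal F$ be a weakly contracting family.

(i) If $\Gamma(\varepsilon)<\infty$, then (6) holds with $\alpha=\varepsilon$ and $C=\Gamma(\varepsilon)$.

(ii) If (6) holds and $\varepsilon<\alpha$, then $\Gamma(\varepsilon)\le2\alpha C/(\alpha-\varepsilon)$.

Hence $c_{\rm lin}(\mathcal F)=\bar u(\mathcal F)$. This number is positive if and only if $\mathcal F$ is uniformly ultimately bounded.

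*Proof:* (i) Let $z$ be an unforced solution and let $\delta>0$. Start $y$ at the origin and pursue $z$ with the input
$$u=\varepsilon\,\frac{z-y}{\max\{\|z-y\|,\delta\}}.$$
By weak contraction, $\frac d{dt}\|z-y\|\le-\varepsilon$ at almost every time at which $\|z-y\|\ge\delta$. Therefore
$$\|z(t)\|\le\max\{\|z(0)\|-\varepsilon t,\delta\}+\Gamma(\varepsilon).$$
Let $\delta\to0$.

(ii) Set $T=C/(\alpha-\varepsilon)$. By (1) and (6),
$$\|y(t+\tau)\|\le[\|y(t)\|-\alpha\tau]_++C+\varepsilon\tau.$$
For $\tau=T$, the right side equals $\max\{\|y(t)\|,\alpha T\}$. Hence $\|y(kT)\|\le\alpha T$ for all integers $k\ge0$. Between these times, the same inequality gives $\|y\|\le\alpha T+C\le2\alpha T$.

Finally, (6) implies uniform ultimate boundedness. Conversely, take $R=B+1$ and the corresponding $T$. Then (2) gives $\|z(t+T)\|\le\max\{\|z(t)\|-1,B\}$, and (3) gives $c_{\rm lin}\ge1/T$. ∎

The next result covers GW-LS-C systems with unrelated local and global norms.

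**Corollary 3 (ISS up to the optimal threshold).** Suppose the fields in $\mathcal F$ share an equilibrium $z^\star$ that is locally exponentially stable, uniformly over $\mathcal F$. Then $c_{\rm lin}>0$. If $\alpha>0$, $\varepsilon\ge0$ and $\alpha+\varepsilon<c_{\rm lin}$, there is $T>0$ such that all inputs with $U:=\sup_t\|u(t)\|\le\varepsilon$ give
$$\|y(t)-z^\star\|\le\psi^{\lfloor t/T\rfloor}(\|y(0)-z^\star\|)+3TU.$$
Here $\psi^k$ is the $k$th iterate of $\psi(r):=\max\{r-\alpha T,r/2\}$. No ISS estimate holds for all inputs of a given amplitude greater than $c_{\rm lin}$.

*Proof:* Translation does not change $c_{\rm lin}$, so let $z^\star=0$. There are $r,\tau>0$ such that every time-$\tau$ flow map at least halves the norm on the ball of radius $r$. By (2), $\|\phi_\tau(z)\|\le\max\{\|z\|-r/2,\|z\|/2\}$ everywhere. Thus $c_{\rm lin}>0$, and convergence is uniformly exponential on bounded sets.

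Choose $\alpha_1\in(\alpha+\varepsilon,c_{\rm lin})$, with constant $C$ in (6). Choose $\eta\in(0,1/2]$ with $(1-\eta)\alpha_1>\alpha+\varepsilon$. Finally choose $T_0$ so that $\|\phi_{T_0}(z)\|\le\eta\|z\|$ whenever $\|z\|\le C$. Then $\|\phi_T(z)\|\le\eta\|z\|$ whenever $\|z\|\le\alpha_1(T-T_0)$. For large $T$, (2) yields
$$\|\phi_T(z)\|\le\max\{\|z\|/2,\ \|z\|-(\alpha+\varepsilon)T\}\qquad\text{for all }z.$$
By (1), the numbers $e_k=[\|y(kT)\|-2TU]_+$ satisfy $e_{k+1}\le\psi(e_k)$. Between sampling times the norm grows by at most $TU$. The last assertion follows from Theorem 2. ∎

**Remark 1.** In general, the margin cannot be found by asking which constant inputs destroy the equilibrium. The system $\dot z_1=z_2-\operatorname{sat}_1(z_1)$, $\dot z_2=-z_1$ is GW-LS-C and has an equilibrium for every constant input. Yet $\frac d{dt}|z|\ge-1$, so its margin is at most $1$. We show next that a static test does give the margin of (4).

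## IV. Convex Programs with Arbitrarily Varying Data

For a probability measure $\pi$ on $\Theta$, let $g_\pi:=\int g_\theta\,d\pi(\theta)$.

**Definition 2 (Well-posedness margin).** Define
$$\rho_P(\pi):=\sup\{r\ge0:\ g_\pi(x)+w\in-K\text{ has a solution for all }|w|\le r\},$$
$$\rho_D(\theta):=\sup\{r\ge0:\ f_\theta(x)-w^\top x\text{ is bounded below on }\{h_\theta=0\}\text{ for all }|w|\le r\},$$
$$\rho(\Theta):=\min\Bigl\{\inf_\pi\rho_P(\pi),\ \inf_\theta\rho_D(\theta)\Bigr\}.$$

We need two lemmas. The first turns this margin into a pair of inequalities.

**Lemma 4 (Certificates of well-posedness).** Let Assumption 1 hold and let $0<\alpha<\rho(\Theta)$. There are $C_0,P>0$ and $G\ge\alpha$ such that:

(a) $f_\theta(x)+h_\theta(x)^2/(2\gamma)\ge\alpha|x|-C_0$ for all $\theta$ and $x$.

(b) For each $\nu\in K^*$ there is $p$ with $|p|\le P$ such that, for all $\theta$,
$$\nu^\top g_\theta(p)\le-\alpha|\nu|,\qquad f_\theta(p)\le C_0,\qquad|g_\theta(p)|\le G.$$

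*Proof:* Fix $\alpha_1\in(\alpha,\rho(\Theta))$.

If (a) fails, there are $\theta_k$ and $x_k$ with
$$f_{\theta_k}(x_k)+h_{\theta_k}(x_k)^2/(2\gamma)<\alpha|x_k|-k.$$
Then $|x_k|\to\infty$. Along a subsequence, $\theta_k\to\theta$ and $x_k/|x_k|\to e$. By convexity, $f_{\theta_k}(x_k)$ is bounded below by $-C(1+|x_k|)$ for a constant $C$. Thus $h_{\theta_k}(x_k)=O(|x_k|^{1/2})$.

Let $x_0$ be feasible for $\theta$. Such a point exists because $\rho(\Theta)>0$. For fixed $t>0$, the convex combinations $(1-t/|x_k|)x_0+(t/|x_k|)x_k$ converge to $x_0+te$. Convexity and joint continuity give
$$h_\theta(x_0+te)=0,\qquad f_\theta(x_0+te)\le f_\theta(x_0)+\alpha t.$$
So $f_\theta(x)-\alpha_1e^\top x$ is unbounded below on the feasible set. This contradicts $\rho_D(\theta)>\alpha_1$.

For (b), let $\nu\in K^*$ be a unit vector. For each $\pi$, some $x$ satisfies $g_\pi(x)+\alpha_1\nu\in-K$, and hence $\nu^\top g_\pi(x)\le-\alpha_1$. The probability measures on $\Theta$ form a weak-* compact convex set, so the minimax theorem gives
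$$\inf_x\max_\theta\nu^\top g_\theta(x)=\sup_\pi\inf_x\nu^\top g_\pi(x)\le-\alpha_1.$$
Thus some $p$ satisfies $\max_\theta\nu^\top g_\theta(p)<-\alpha$. The same $p$ works for all nearby unit vectors. By compactness, finitely many points $p$ suffice, together with $p=0$ for $\nu=0$. Choose $P$ and $G$, and enlarge $C_0$, to cover these points. ∎

The point $p$ depends on the multiplier, so (b) does not provide a common quadratic Lyapunov function. The next lemma gets around this difficulty.

**Lemma 5 (Decay over a window).** Suppose (a) and (b) hold, and let $M=\max_\theta|F_\theta(0)|$. For $T>3P/\alpha$, set
$$E:=\alpha(M+\alpha)T^2+4C_0T+9\gamma G^2T(T+1/\gamma)^2.$$
Then, for every measurable $\theta(\cdot)$, every solution of (4) satisfies
$$|z(t)|\le\bigl[|z(0)|-(\alpha-3P/T)t\bigr]_++\frac E{2P}+(M+\alpha)T.$$

*Proof:* Consider any window of length $T$, shifted to $[0,T]$. Put
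$$D=\int_0^T|\dot\lambda|^2,\qquad\bar\mu=\frac1T\int_0^T\mu\ \in K^*.$$
Let $p$ be given by (b) for $\nu=\bar\mu$, and let $\hat p=(p,0)$.

By (a) and Lemma 1(i),
$$-f_\theta(x)-|\dot\lambda|^2/(2\gamma)\le-\alpha|x|+C_0.$$
By (b), $\mu=\lambda+\dot\lambda/\gamma$ and $\alpha\le G$,
$$\mu^\top g_\theta(p)\le-\alpha|\bar\mu|+G|\mu-\bar\mu|\le-\alpha|\lambda|+2G|\mu-\bar\mu|+G|\dot\lambda|/\gamma.$$
Substituting both into Lemma 1(iii) gives
$$\frac12\frac d{dt}|z-\hat p|^2\le-\alpha|z|+2C_0+2G|\mu-\bar\mu|+\frac G\gamma|\dot\lambda|-\frac{|\dot\lambda|^2}{2\gamma}.\tag{7}$$

The mean is the best constant approximation in $L^2$, and $|\lambda(t)-\lambda(0)|\le\sqrt{TD}$. Therefore
$$\|\mu-\bar\mu\|_{L^2}\le\|\mu-\lambda(0)\|_{L^2}\le(T+1/\gamma)\sqrt D.$$
The integral of the last three terms in (7) is thus at most
$$3G(T+1/\gamma)\sqrt{TD}-\frac D{2\gamma}\le\frac92\gamma G^2T(T+1/\gamma)^2.$$
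This bound does not depend on the size of the state.

Let $r_0=|z(0)|$ and $r_1=|z(T)|$. By (1), $\int_0^T|z|\ge Tr_1-MT^2/2$. Also,
$$|z(T)-\hat p|^2-|z(0)-\hat p|^2\ge r_1^2-2Pr_1-r_0^2-2Pr_0.$$
Integrate (7), complete the squares, and use $(\alpha T-P)^2\le\alpha^2T^2$. The result is
$$(r_1+\alpha T-P)^2\le(r_0+P)^2+E.$$
With $R=\max\{r_0,E/(2P)\}$, the right side is at most $(R+2P)^2$. Hence $r_1\le R-(\alpha T-3P)$, and (3) finishes the proof. ∎

We can now prove the main result.

**Theorem 6 (Exact rate and margin under arbitrary variation).** Under Assumption 1, for every $\gamma>0$,
$$c_{\rm lin}(\mathcal F_\Theta)=\bar u(\mathcal F_\Theta)=\rho(\Theta)\in[0,\infty].$$
In particular, (4) is uniformly ultimately bounded over all measurable signals $\theta(\cdot)$ if and only if $\rho(\Theta)>0$.

*Proof:* Lemmas 4 and 5, with $T\to\infty$ and $\alpha\uparrow\rho(\Theta)$, give $c_{\rm lin}\ge\rho(\Theta)$. By Theorem 2, it remains to show that $\Gamma(\varepsilon)=\infty$ for $\varepsilon>\rho(\Theta)$. Suppose instead that $R:=\Gamma(\varepsilon)$ is finite.

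*Case 1: $\rho_D(\theta)<\varepsilon$ for some $\theta$.* There is $|w|<\varepsilon$ such that $\tilde f(x)=f_\theta(x)-w^\top x$ is unbounded below on the feasible set. Hold $\theta$ fixed and apply the input $(w,0)$. This gives (4) with cost $\tilde f$.

Choose a feasible $p$ with $\tilde f(p)\le\min_{|x|\le R}\tilde f(x)-1$. Since $\mu^\top g_\theta(p)\le0$, Lemma 1(iii) gives $\frac12\frac d{dt}|z-(p,0)|^2\le-1$ for all time along the solution from the origin. This is impossible.

*Case 2: $\rho_P(\pi)<\varepsilon$ for some $\pi$.* There is $|w|<\varepsilon$ such that $g_\pi(x)+w\notin-K$ for all $x$. The distance from $g_\pi(x)+w$ to $-K$ then has a positive minimum $3\beta$ on $|x|\le R$. By the minimax theorem, some $\nu\in K^*$ with $|\nu|\le1$ satisfies $\nu^\top(g_\pi(x)+w)\ge3\beta$ on that ball.

By uniform continuity, there are finitely many $\theta_i$ and convex weights $\pi_i$ such that
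$$\sum_i\pi_i\,\nu^\top(g_{\theta_i}(x)+w)\ge2\beta\qquad\text{for }|x|\le R.$$
Let $\theta(\cdot)$ have period $\tau$ and spend time $\pi_i\tau$ at $\theta_i$ in each period. Apply the input $(0,w)$, starting from the origin. By Lemma 1(i),
$$\frac d{dt}\nu^\top\lambda\ge\nu^\top(g_{\theta(t)}(x)+w).$$
On the ball $|z|\le R$, the speed $|\dot x|$ is bounded independently of $\tau$. For small $\tau$, the quantity $\nu^\top\lambda$ therefore increases by at least $\beta\tau$ in every period. This contradicts $|z|\le R$. ∎

**Remark 2.** Averages enter the formula only through feasibility, as two examples show.

- The programs $\min x^2$ subject to $x+1\le0$, and $\min x^2$ subject to $1-x\le0$, are strongly convex and strictly feasible. Their average constraint is infeasible, so switching destroys uniform ultimate boundedness.
- The programs $\min 2x$ subject to $-x-1\le0$, and $\min(-x)$ subject to $x-1\le0$, have an unbounded average. Nevertheless, the switched dynamics have $c_{\rm lin}=1$.

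**Remark 3.** By Lemma 1(i), the distance of $\int_s^tg_{\theta(\tau)}(x(\tau))\,d\tau$ from $-K$ is at most $|\lambda(t)-\lambda(s)|$. When $\rho(\Theta)>0$, this cumulative violation is bounded independently of the horizon, even if the programs have no common feasible point.

## V. Application to Conic and Linear Programs

We now take $f=c^\top x$ and $g=Ax-b$, with parameter $d=(A,b,c)$ and data norm $\|d\|=\max\{|A|,|b|,|c|\}$. This covers linear, second-order cone and semidefinite programs.

The data are *primal feasible* if $Ax-b\in-K$ for some $x$, and *dual feasible* if $A^\top\nu+c=0$ for some $\nu\in K^*$. Let $\operatorname{dip}(d)$ be the distance from $d$ to the data that are primal or dual infeasible. For feasible data, this is Renegar's *distance to ill-posedness*. We call $d$ *well posed* if $\operatorname{dip}(d)>0$. The following formula goes back to [11] and is proved in the Appendix:
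$$\operatorname{dip}(d)=\min\Bigl\{\inf_{\nu\in K^*,\,|\nu|=1}\max\{|A^\top\nu|,b^\top\nu\},\ \inf_{|e|=1}\max\{\operatorname{dist}(Ae,-K),c^\top e\}\Bigr\}.\tag{8}$$

### A. The Stability Radius

Define
$$\rho(d):=\Bigl[\min\Bigl\{\inf_{\substack{\nu\in K^*,\ |\nu|=1\\A^\top\nu=0}}b^\top\nu,\ \inf_{\substack{|e|=1\\Ae\in-K}}c^\top e\Bigr\}\Bigr]_+.\tag{9}$$
This expression does not involve a solution of the program.

**Theorem 7 (The stability radius is the distance to ill-posedness).** Let $d(\cdot)$ range over all measurable signals with values in a compact convex set $\mathcal D$.

(i) The linear decay rate and the input margin of (4) both equal $\inf_{d\in\mathcal D}\rho(d)$.

(ii) The dynamics are uniformly ultimately bounded if and only if every $d\in\mathcal D$ is well posed.

(iii) If $\mathcal D$ is the closed ball of radius $r$ about $d_0$, this happens if and only if $r<\operatorname{dip}(d_0)$. If $r>\operatorname{dip}(d_0)$, some constant signal makes every trajectory unbounded.

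*Proof:* (i) Every average of data in $\mathcal D$ lies in $\mathcal D$. By Theorem 6, it suffices to show that $\min\{\rho_P(d),\rho_D(d)\}$ equals (9).

The number $\rho_P(d)$ is the supremum of the radii of the balls about $b$ contained in the convex cone $\operatorname{range}A+K$. The dual of this cone is $K^*\cap\ker A^\top$. Hence $\rho_P(d)$ is the positive part of the first infimum in (9).

If the program is infeasible, both sides vanish. Otherwise its recession cone is $\{e:Ae\in-K\}$. A linear cost is bounded below if it is positive on all nonzero recession directions, and unbounded below if it is negative on one. Hence $\rho_D(d)$ is the positive part of the second infimum.

(ii) Comparing (8) and (9) shows that $\rho(d)\ge\operatorname{dip}(d)$. Since the finite infima in (8) are attained, it also shows that $\operatorname{dip}(d)=0$ implies $\rho(d)=0$. The function $\operatorname{dip}$ is continuous and $\mathcal D$ is compact, so (ii) follows from (i) and Theorem 2.

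(iii) The first assertion follows from (ii). If $r>\operatorname{dip}(d_0)$, hold fixed some $d\in\mathcal D$ that is primal or dual infeasible. Along a bounded trajectory, the averages $\bar x,\bar\mu$ over $[0,t]$ would satisfy
$$\operatorname{dist}(A\bar x-b,-K)\le\frac{|\lambda(t)-\lambda(0)|}t,\qquad|c+A^\top\bar\mu|=\frac{|x(t)-x(0)|}t.$$
A limit point of these averages would be both primal and dual feasible, a contradiction. ∎

Thus, on a convex set of data, time variation cannot lower the rate or the margin below those of the worst frozen program.

### B. The Size of the Ultimate Bound

Time variation does affect the size of the limiting set. If $\|d\|\le1$ and $\operatorname{dip}(d)\ge\kappa$, the solutions of the frozen program have norm $O(\kappa^{-2})$ [10]. For time-varying data, the exponent is $7$.

**Assumption 2.** The set $\mathcal D$ is compact and convex, and every $d\in\mathcal D$ satisfies $\|d\|\le1$ and $\operatorname{dip}(d)\ge\kappa>0$.

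**Theorem 8 (Sharp ultimate bound).** There are constants $C_\gamma,c_\gamma>0$, depending only on $\gamma$, with the following properties.

(i) Under Assumption 2, for every measurable $d(\cdot)$ with values in $\mathcal D$,
$$|z(t)|\le[|z(0)|-\kappa t/2]_++C_\gamma\kappa^{-7}.$$

(ii) For every sufficiently small $\kappa$, there is a set of LPs with $n=6$ and $m=13$ that satisfies Assumption 2 and admits a periodic signal with a periodic trajectory on which $|z(t)|\ge c_\gamma\kappa^{-7}$.

*Proof of (i):* By (8), $\kappa\le1$. We verify the hypotheses of Lemma 5 with $\alpha=\kappa$.

By (8), each $x$ satisfies either $c^\top x\ge\kappa|x|$ or $h:=\operatorname{dist}(Ax-b,-K)\ge\kappa|x|-1$. In the second case,
$$\kappa|x|-c^\top x\le\frac{2(h+1)}\kappa\le\frac{h^2}{2\gamma}+\frac{2(\gamma+1)}{\kappa^2}.$$
So (a) holds with $C_0=2(\gamma+1)\kappa^{-2}$.

Let $\nu\in K^*$ be a unit vector and let $d\in\mathcal D$. If $b^\top\nu\ge\kappa$, take $p=0$. Otherwise $|A^\top\nu|\ge\kappa$ by (8), and we take $p=-2A^\top\nu/(\kappa|A^\top\nu|)$. In both cases $\nu^\top(Ap-b)\le-\kappa$. The minimax theorem on $\{|p|\le2/\kappa\}\times\mathcal D$ gives one $p$ that works for all $d$. So (b) holds with $P=2/\kappa$ and $G=3/\kappa$.

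Finally, $M\le2+1/\gamma$. Take $T=12\kappa^{-2}$. Then $3P/T=\kappa/2$ and $E=O(\kappa^{-8})$, and Lemma 5 gives the claim.

*Proof of (ii):* Multiplying the data by $a>0$ has the same effect on (4) as replacing $\gamma$ by $\gamma/a$ and rescaling time. It therefore suffices to construct, for every $\gamma$ and all small $\delta$, an example with $\|d\|\le10$, $\operatorname{dip}(d)\ge\delta/22$ and $|z|\ge\gamma\delta^{-7}$.

*Step 1: the programs.* Write $x=(x_1,x_2,x_3,x_4)\in\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R$. For $\theta$ in the closed unit disc, define a $3\times6$ matrix $N=N(\theta)$, affine in $\theta$, by
$$Nx=\bigl(\delta(\theta^\top(x_2-x_1)+x_3),\ x_1-x_3\theta\bigr).$$
For $(\ell,\xi)\in\mathbb R\times\mathbb R^2$, we have
$$N^\top(\ell,\xi)=(\xi-\delta\ell\theta,\ \delta\ell\theta,\ \delta\ell-\theta^\top\xi,\ 0).\tag{10}$$
Let $Q$ be an orthogonal matrix with first column $(1,1,1)/\sqrt3$, and let $b_0=(-3,0,0)$. The cost is $c^\top x=\delta x_4$. The first three constraints are $QNx\le Qb_0$. Ten further constraints $\pm y-x_4\le0$ are imposed, where $y$ runs over the five scalar coordinates of $(x_1,x_2,x_3)$.

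*Step 2: well-posedness.* Write a nonnegative multiplier as $\nu=(Q(\ell,\xi),\nu')$ and set $a=|A^\top\nu|$. The last coordinate of $A^\top\nu$ gives $\|\nu'\|_1\le a$, so $|N^\top(\ell,\xi)|\le2a$. By (10), $|\xi|\le4a$ and $\delta|\ell|\le6a$. Hence $|\nu|\le11a/\delta$.

For a unit vector $x$, the last ten rows give $1\le\sqrt6\,([x_4]_++|[Ax]_+|)$. Hence $\max\{|[Ax]_+|,c^\top x\}\ge\delta/5$.

By (8), all these programs have $\operatorname{dip}\ge\delta/11$. Let $\mathcal D$ consist of the programs obtained by replacing $N(\theta)$ with $N(\theta)+\Delta$, where $|\Delta|\le\delta/22$. This set is compact and convex. On it, $\|d\|\le10$ and $\operatorname{dip}(d)\ge\delta/22$.

*Step 3: the trajectory.* Put $\Lambda=\gamma\delta^{-6}$ and
$$\theta(t)=(\cos\delta^2t,\sin\delta^2t),\qquad\theta^\perp(t)=(-\sin\delta^2t,\cos\delta^2t).$$
Define
$$x=\frac\Lambda\delta(0,\theta^\perp,0,2),\qquad\zeta=\Lambda(1,\delta\theta),\qquad\omega=\zeta+\dot\zeta/\gamma.$$
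Direct computation gives
$$Nx=0,\qquad N^\top\zeta=-\dot x,\qquad\zeta^\top\dot\zeta=0,\qquad|\dot\zeta|=\gamma\delta^{-3}.$$
Let $v=\dot\zeta+b_0$ and $w=-c-N^\top\dot\zeta/\gamma$. Then $\omega^\top v=\Lambda-3\Lambda=-2\Lambda$ and $x^\top w=-2\Lambda$. Because these two numbers agree, the matrix
$$\Delta=\Bigl(I-\frac{\omega\omega^\top}{|\omega|^2}\Bigr)\frac{vx^\top}{|x|^2}+\frac{\omega w^\top}{|\omega|^2}$$
satisfies $\Delta x=v$ and $\Delta^\top\omega=w$. Moreover, $|\Delta|\le|v|/|x|+|w|/|\omega|=O(\delta^3)$, so the data lie in $\mathcal D$ for small $\delta$. We obtain
$$(N+\Delta)x-b_0=\dot\zeta,\qquad\dot x=-c-(N+\Delta)^\top\omega.$$
For small $\delta$, all entries of $Q\omega$ are positive. The last ten constraints hold strictly. Hence $x$ and $\lambda=(Q\zeta,0)$ solve (4), with $\mu=(Q\omega,0)$. The signal and the trajectory are periodic, and $|x|\ge\gamma\delta^{-7}$. ∎

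### C. Tracking Slowly Varying Programs

By Lemma 1(i), the pair $(x,\mu)$ exactly satisfies the KKT conditions for the data $(A,b+\dot\lambda,c+\dot x)$. We therefore call $|\dot z|$ the *KKT residual*. It remains meaningful when the optimizer is not unique or jumps between vertices.

**Theorem 9 (Sharp tracking residual).** Let Assumption 2 hold, and let $d(\cdot)$ take values in $\mathcal D$ and be Lipschitz with constant $\varepsilon\in(0,1]$. Then every solution of (4) satisfies
$$\limsup_{t\to\infty}|\dot z(t)|\le C\varepsilon^{1/3},$$
where $C$ depends only on $\gamma$ and $\kappa$. The exponent cannot be improved, even on one fixed set of LPs with two variables.

*Proof:* Below, $C$ denotes constants that depend only on $\gamma$ and $\kappa$. By Theorem 8, after a finite time $|z|\le C$. On this ball, both $F_d(z)$ and
$$L_d(z):=c^\top x+\tfrac\gamma2(|\mu|^2-|\lambda|^2)$$
are bounded by $C$ and $C$-Lipschitz in $(d,z)$. In particular, $\dot z$ is Lipschitz in time. Since $\nabla_zL_d=(-\dot x,\dot\lambda)$,
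$$\frac d{dt}L_{d(t)}(z(t))\le|\dot\lambda|^2-|\dot x|^2+C\varepsilon.\tag{11}$$

Apply Lemma 1(ii), with data $d(t)$, to $z(t+\tau)$ and $z(t)$. Note that $F_{d(t)}(z(t+\tau))$ differs from $\dot z(t+\tau)$ by at most $C\varepsilon\tau$. Divide by $\tau^2$ and let $\tau\downarrow0$. With $V=|\dot z|$, we get almost everywhere
$$\frac12\frac d{dt}V^2\le C\varepsilon V-\frac1\gamma\bigl[|\ddot\lambda|-C\varepsilon\bigr]_+^2.\tag{12}$$
In particular, $\dot V\le C\varepsilon$.

Set $\eta=\varepsilon^{1/3}$ and $T=\eta^{-2}$, so that $\varepsilon T=\eta$. Consider a window $[t_0,t_0+T]$ and put $W=V(t_0)+\eta$. On this window $V\le CW$, and (12) gives $\int|\ddot\lambda|^2\le CW^2$. Integration by parts yields
$$\int|\dot\lambda|^2=\bigl[\lambda^\top\dot\lambda\bigr]_{t_0}^{t_0+T}-\int\lambda^\top\ddot\lambda\le CW+C\sqrt T\,W\le CW/\eta.$$
Since $W\ge\eta$, (11) then gives $\int|\dot x|^2\le CW/\eta$. So $V^2\le CW\eta$ at some time in the window, and
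$$V(t_0+T)\le C\sqrt{W\eta}+C\eta\le\tfrac12V(t_0)+C\eta.$$
Iterating, and using $\dot V\le C\varepsilon$ inside each window, proves the bound.

For sharpness, consider
$$\min x_2\quad\text{s.t.}\quad\sigma x_1-x_2\le\beta,\quad-\sigma x_1-x_2\le-\beta,\quad\pm x_1\le1.$$
By (8), this LP is well posed at $\sigma=\beta=0$. A small ball about these data satisfies Assumption 2, after the rescaling used in Theorem 8. For small $\sigma>0$, put $q=\frac18\sin(\sqrt2\sigma t)$ and $\beta=-2\sigma^2q/\gamma$. Substitution shows that
$$x=(\dot q/\sigma-2\sigma q/\gamma,\ 0),\qquad\lambda=(\tfrac12+q,\ \tfrac12-q,\ 0,\ 0)$$
solves (4). The data move at speed $O(\sigma^3)$, while $\limsup|\dot z|\ge\sigma/8$. ∎

### D. A Fixed Linear Program

It is conjectured in [1] that an LP has a unique minimizer exactly when the Jacobian of (4) at the equilibrium is Hurwitz. This fails for $\min x$ subject to $x\le0$ and $-x\le0$. The minimizer is unique, but the equilibria form the ray $x=0$, $\lambda=(t,t+1)$, $t\ge0$. For $t>0$ the Jacobian exists and is singular. The correct statement is item (ii) below.

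**Proposition 10 (Fixed linear programs).** Let $K=\mathbb R^m_{\ge0}$ with $m\ge1$, and let $z^\star$ be an equilibrium of (4) for fixed data $d$.

(i) The linear decay rate (9) is finite. In particular, $z^\star$ is never globally exponentially stable.

(ii) The Jacobian at $z^\star$ exists and is Hurwitz if and only if both the primal and the dual solution are unique. In that case, Corollary 3 applies with $c_{\rm lin}=\rho(d)$.

*Proof:* (i) By Gordan's alternative, either $Ae<0$ for some $e$, or $A^\top\nu=0$ for some nonzero $\nu\ge0$. So (9) is finite. Global exponential stability would halve $|z-z^\star|$ in a fixed time. By (3), this would give (6) for every $\alpha$.

(ii) The equilibria are the primal-dual solutions, which form a convex set. A Hurwitz Jacobian makes $z^\star$ isolated, and hence unique.

Conversely, every solvable LP has a strictly complementary solution [19], so a unique solution is strictly complementary. Let $B$ be the support of $\lambda^\star$. A nonzero vector in $\ker A_B$ would give a second primal solution, and one in $\ker A_B^\top$ would give a second dual solution. Thus $A_B$ is invertible.

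Near $z^\star$ the field is affine. Its matrix is block diagonal, with blocks $-\gamma I$ and
$$\begin{bmatrix}-A_B^\top A_B/\gamma&-A_B^\top\\A_B&0\end{bmatrix}.$$
The eigenvalues of the second block solve $s^2+\sigma^2s/\gamma+\sigma^2=0$, where $\sigma>0$ runs over the singular values of $A_B$. They all have negative real part. ∎

## VI. Conclusion

For weakly contracting dynamics, one number is both the best linear decay rate and the threshold for tolerable inputs. For augmented primal-dual dynamics on a compact family of $C^1$ convex programs, this number is a static margin of well-posedness, however fast the data vary. For conic programs, Renegar's distance to ill-posedness is the exact radius of ultimate boundedness. On convex sets of normalized data, it also yields dimension-free bounds on the state and on the tracking residual, with sharp exponents in $\kappa$ and $\varepsilon$ respectively.

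We have not determined the best dependence on $\kappa$ in Theorem 9. We have also not treated discrete methods whose contraction metric changes with $A$.

## Appendix: A Formula for the Distance to Ill-Posedness

We prove (8). Let $r$ be larger than its right side. There are two cases.

- Some unit $\nu\in K^*$ has $|A^\top\nu|<r$ and $b^\top\nu<r$. Then $A'=A-\nu\nu^\top A$ and $b'=b-r\nu$ satisfy $\nu^\top(A'x-b')>0$ for all $x$. These data are primal infeasible.
- Some unit $e$ has $c^\top e<r$ and $Ae-y\in-K$ for some $|y|<r$. Then $A'=A-ye^\top$ and $c'=c-re$ satisfy $e^\top(A'^\top\nu+c')<0$ for all $\nu\in K^*$. These data are dual infeasible.

In both cases, $\operatorname{dip}(d)\le r$.

Conversely, suppose $d'$ is primal infeasible. Separating $b'$ from $\operatorname{range}A'+K$ gives a unit $\nu\in K^*$ with $A'^\top\nu=0$ and $b'^\top\nu\le0$. Then $\max\{|A^\top\nu|,b^\top\nu\}\le\|d-d'\|$.

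Suppose instead that $d'$ is dual infeasible. Separating $-c'$ from $A'^\top K^*$ gives a unit $e$ with $A'e\in-K$ and $c'^\top e\le0$. Then $\max\{\operatorname{dist}(Ae,-K),c^\top e\}\le\|d-d'\|$. Hence the right side of (8) is at most $\operatorname{dip}(d)$. ∎

## References

[1] V. Centorrino, A. Davydov, A. Gokhale, G. Russo, and F. Bullo. On weakly contracting dynamics for convex optimization. arXiv:2403.07572, 2024.

[2] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović. The proximal augmented Lagrangian method for nonsmooth composite optimization. *IEEE Trans. Automatic Control*, 64, 2019.

[3] G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, 3, 2019.

[4] A. Cherukuri, E. Mallada, S. Low, and J. Cortés. The role of convexity in saddle-point dynamics: Lyapunov function and robustness. *IEEE Trans. Automatic Control*, 63, 2018.

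[5] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo. Time-varying convex optimization: A contraction and equilibrium tracking approach. *IEEE Trans. Automatic Control*, 2025.

[6] D. Richert and J. Cortés. Robust distributed linear programming. *IEEE Trans. Automatic Control*, 60, 2015.

[7] A. Chaillet, D. Angeli, and H. Ito. Combining iISS and ISS with respect to small inputs: The strong iISS property. *IEEE Trans. Automatic Control*, 59, 2014.

[8] H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664, 2023.

[9] Z. Xiong and R. M. Freund. Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097, 2026.

[10] J. Renegar. Some perturbation theory for linear programming. *Mathematical Programming*, 65, 1994.

[11] J. Renegar. Linear programming, complexity theory and elementary functional analysis. *Mathematical Programming*, 70, 1995.

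[12] S. Paternain and A. Ribeiro. Online learning of feasible strategies in unknown environments. *IEEE Trans. Automatic Control*, 62, 2017.

[13] M. J. Neely and H. Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783, 2017.

[14] H. Yu, M. J. Neely, and X. Wei. Online convex optimization with stochastic constraints. *Advances in Neural Information Processing Systems*, 2017.

[15] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Mathematics*, 6, 1956.

[16] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *J. Machine Learning Research*, 10, 2009.

[17] V. Barbu. *Analysis and Control of Nonlinear Infinite Dimensional Systems*. Academic Press, 1993.

[18] M. Sion. On general minimax theorems. *Pacific J. Mathematics*, 8, 1958.

[19] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.
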